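# Degrees of Freedom of the Synthetic Control Method with an Optimized Weighting Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** In its original form, the synthetic control method (SCM) matches $k$ covariates and chooses their positive diagonal weighting matrix by pre-treatment fit. We determine the cost of this search under homoskedastic Gaussian errors, conditionally on the covariates, with $n$ periods and $p$ donors. The degrees of freedom equal the expectation of an observable count plus a search term. The search term is positive exactly when the set of attainable fits is nonconvex, and in that case no unbiased information criterion exists.

Suppose the model is correctly specified, the covariates are in general position, and the treated unit lies outside their convex hull. For $k\ge2$, $p\gg k$ and $n\gg k\log(p/k)$, the worst-case degrees of freedom are asymptotic to $4\lfloor k/2\rfloor\log(p/k)$, against zero for a fixed matrix. We obtain the corresponding law at every level of misspecification. With independent Gaussian covariates and $C\log p\le k\le p/C$, the correctly specified worst case is, with high probability, of order $\min\{n,k\log\log(p/k)\}$. Finally, for i.i.d. Gaussian covariates with any nonsingular covariance across units, we locate the number of covariates beyond which they cease to exclude a given vector of donor weights.

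**Keywords:** Synthetic Controls, Predictor Weights, Degrees of Freedom, Information Criteria, Random Polytopes.

## 1 Introduction

The synthetic control estimator of Abadie and Gardeazabal (2003) and Abadie, Diamond and Hainmueller (2010) solves two nested problems. Donor weights are chosen to match covariates in a norm determined by a diagonal matrix $V$, and $V$ is chosen to fit the pre-treatment outcomes.

Pouliot, Xie and Liu (2022) ask whether the SCM overfits, and answer by computing its degrees of freedom. Without covariates, these are the expected number of active donors minus one. If the covariates can be matched exactly, each removes a further degree of freedom. If they cannot, the degrees of freedom are zero.

These calculations hold $V$ fixed. The matrix matters only in the last case, where the information criterion has no penalty. Selecting $V$ by that criterion therefore returns the original nested estimator, whose flexibility the calculations do not describe. This paper studies that estimator.

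#### Degrees of freedom

Theorem 3.1 gives a formula that is valid on both sides of the convex hull. Generically, and up to a cap of $n$, one counts the active donors, subtracts one, and subtracts the number of covariates matched exactly. To the expectation of this count one adds a nonnegative search term.

Our main result, Theorem 3.2, determines how large the total can be. Let $\Delta^2$ be the risk of the best fixed $V$, and let $K=2\lfloor k/2\rfloor\log(p/k)$. For covariates in general position and a treated unit outside their hull, the worst-case degrees of freedom are asymptotic to

$$K+\sqrt{K^2+K\Delta^2/\sigma^2}$$

when $k\ge2$, $p/k\to\infty$ and $n/K\to\infty$. The worst-case excess risk over the best fixed $V$ is asymptotic to $2\sigma^2$ times this quantity. To first order, $K$ is twice the logarithm of the number of subsets of $\lfloor k/2\rfloor$ donors. Although $V$ has only $k-1$ free parameters, optimizing it can amount to a combinatorial search.

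The worst case uses specially arranged covariates. For independent Gaussian covariates with $C\log p\le k\le p/C$, and under correct specification, Theorem 4.1 gives matching upper and lower bounds of order $\min\{n,k\log\log(p/k)\}$.

Outside the hull, adding covariates in fact relaxes the restriction on the weights. For Gaussian covariates, Theorem 4.2 finds the point at which a given weight vector stops being excluded.

#### Information criteria

When the search term is positive, neither it nor the risk has an unbiased estimator. Proposition 3.1 supplies two upper bounds instead. One of them shows that, under correct specification, the nested estimator has at most twice the degrees of freedom of the SCM without covariates.

The split into a divergence and a nonnegative remainder is due to Hansen and Sokol (2014), for projections onto general closed sets. Tibshirani (2015) introduced the term *search degrees of freedom*, and Mikkelsen and Hansen (2018) express such remainders as surface integrals. Janson, Fithian and Hastie (2015) showed that nonconvexity can make degrees of freedom arbitrarily large. Square-root terms under misspecification are familiar from selection among finitely many predictors (Juditsky, Rigollet and Tsybakov, 2008).

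Within the SCM literature, Kaul et al. (2022) show that covariates become irrelevant when all pre-treatment outcomes are included among them. Malo et al. (2024) analyze the bilevel program. Abadie and Shang (2026) study the geometry of the weights that some $V$ can produce, and interpret this restriction as protection against overfitting. Our contribution is to quantify that protection.

#### Framework and notation

The vector $\mathbf Y\in\mathbb R^n$ and the matrix $\mathbf X\in\mathbb R^{n\times p}$ hold the pre-treatment outcomes of the treated unit and of the donors. Their covariates are $\mathbf Z\in\mathbb R^k$ and $\mathbf D\in\mathbb R^{k\times p}$. We assume throughout that

$$\mathbf Y\mid(\mathbf X,\mathbf D,\mathbf Z)\sim N(\mu,\sigma^2\mathbf I_n).\tag{1}$$

If lagged outcomes serve as covariates, $\mathbf Y$ must therefore consist of other periods. With $\varepsilon=\mathbf Y-\mu$, fitted values $\hat{\mathbf Y}$ have degrees of freedom $\mathrm{df}=\sigma^{-2}E\langle\varepsilon,\hat{\mathbf Y}\rangle$ and risk $E\|\hat{\mathbf Y}-\mu\|^2$.

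We write $\mathbb S$ for the probability simplex and $\mathcal H(\cdot)$ for the convex hull of the columns of a matrix. The letters $c,C$ denote positive absolute constants.

Section 2 defines the estimator. Section 3 treats fixed covariates and Section 4 random covariates. Section 5 concludes. Proofs are in the Appendix.

## 2 The Synthetic Control Method With Optimized $V$

### 2.1 The Nested Problem

Let $x(\beta)=\mathbf D\beta-\mathbf Z$ be the vector of covariate gaps, and let

$$\mathcal W=\bigcup_{V\succ0\text{ diagonal}}\ \arg\min_{\beta\in\mathbb S}\ x(\beta)^TVx(\beta).$$

The nested estimator minimizes $\|\mathbf Y-\mathbf X\beta\|^2$ over $\mathcal W$. The infimum need not be attained, so we minimize over the closure $\mathcal P$ of $\mathcal W$, whose elements we call *attainable*. The fitted vector $\hat{\mathbf Y}$ is a nearest point to $\mathbf Y$ in $\mathcal M=\mathbf X\mathcal P$, and it is almost surely unique.

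The misspecification and the excess risk are

$$\Delta=\min_{u\in\mathcal M}\|u-\mu\|,\qquad \mathrm{ER}=E\|\hat{\mathbf Y}-\mu\|^2-\Delta^2 .$$

Correct specification means $\Delta=0$.

**Assumption 2.1.** We have $p>k$, any $k+1$ columns of $\mathbf D$ are affinely independent, and $\mathbf Z\notin\mathcal H(\mathbf D)$.

### 2.2 The Attainable Weights

For $\beta\in\mathbb S$, let $\mathcal A$ be its support and $\mathcal E=\{i:x_i(\beta)=0\}$ the set of covariates it matches exactly. The feasible directions at $\beta$ form the cone

$$T_{\mathcal A}=\{h:\ \mathbf 1^Th=0,\ h_j\ge0\text{ for }j\notin\mathcal A\}.$$

Call $h\in T_{\mathcal A}$ *improving* if $\mathbf Dh\ne0$, $(\mathbf Dh)_{\mathcal E}=0$, and $x_i(\beta)(\mathbf Dh)_i\le0$ for all $i$.

**Lemma 2.1.**

(i) A vector $\beta\in\mathbb S$ is attainable if and only if it has no improving direction.

(ii) Under Assumption 2.1, every attainable vector is supported on the $k$ vertices of a facet of $\mathcal H(\mathbf D)$. Appending further covariates can only enlarge $\mathcal P$.

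Part (i) adapts the density theorem for Pareto optima of Arrow, Barankin and Blackwell (1953), and we claim no novelty for it.

## 3 Degrees of Freedom and Information Criteria

### 3.1 The Degrees of Freedom Formula

For a solution with active set $\mathcal A$ and matched set $\mathcal E$, put

$$\hat d=\operatorname{rank}\begin{pmatrix}\mathbf X_{\mathcal A}\\ \mathbf D_{\mathcal E,\mathcal A}\\ \mathbf 1^T\end{pmatrix}-\operatorname{rank}\begin{pmatrix}\mathbf D_{\mathcal E,\mathcal A}\\ \mathbf 1^T\end{pmatrix}.$$

Let $\phi_\sigma$ be the $N(0,\sigma^2\mathbf I_n)$ density.

**Theorem 3.1 (Degrees of Freedom of SCM With Optimized $V$).** For any $(\mathbf X,\mathbf D,\mathbf Z)$ there is a nonnegative measure $\nu$, singular with respect to Lebesgue measure, such that for all $\mu$ and $\sigma$,

$$\mathrm{df}=E\hat d+\int\phi_\sigma(y-\mu)\,\nu(dy).\tag{2}$$

Moreover:

(i) For almost every $(\mathbf X,\mathbf D,\mathbf Z)$, we have $\hat d=\min\{n,|\mathcal A|-1-|\mathcal E|\}$.

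(ii) The measure $\nu$ vanishes if and only if $\mathcal M$ is convex.

(iii) If $\mathcal M$ is not convex, no statistic is unbiased for $\mathrm{df}$, or for the risk, on a nonempty open set of values of $\mu$. This holds even when $\sigma$ is known.

When $\mathbf Z\in\mathcal H(\mathbf D)$, all covariates are matched and $\mathcal M$ is convex. We then recover the count $|\mathcal A|-1-k$ of Pouliot, Xie and Liu (2022).

**Remark 3.1.** Suppose Assumption 2.1 holds and the columns of $\mathbf X$ are affinely independent. By Lemma 2.1(ii), $\mathcal M$ is nonconvex as soon as more than $k$ donors receive weight as $V$ varies.

### 3.2 The Cost of Searching Over $V$

Write $f(x,\Delta)=x+\sqrt{x^2+x\Delta^2/\sigma^2}$.

**Theorem 3.2 (Worst-Case Degrees of Freedom and Excess Risk).**

(i) Let Assumption 2.1 hold, and let $N$ be the number of facets of $\mathcal H(\mathbf D)$. For every $\mathbf X$ and $\mu$,

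$$\frac{\mathrm{ER}}{2\sigma^2}\le\mathrm{df}\le f(\kappa,\Delta),\qquad \kappa=\min\Big\{n,\ \big(\sqrt k+\sqrt{2\log N}\big)^2+1\Big\}.$$

(ii) Let $K=2\lfloor k/2\rfloor\log(p/k)$. Take any sequence of $(n,p,k,\bar\Delta)$ with $k\ge2$, $\bar\Delta\ge0$, $p/k\to\infty$ and $n/K\to\infty$. Then

$$\sup\mathrm{df}\ \sim\ \sup\frac{\mathrm{ER}}{2\sigma^2}\ \sim\ f(K,\bar\Delta),$$

where the suprema range over all $(\mathbf X,\mathbf D,\mathbf Z,\mu)$ that satisfy Assumption 2.1 and $\Delta\le\bar\Delta$.

Under correct specification the worst case is $4\lfloor k/2\rfloor\log(p/k)$. Two covariates can already cost about $4\log p$ degrees of freedom, with at most two active donors. If the best fixed $V$ misses by order $\sigma$ in each period, then $\Delta^2\asymp n\sigma^2$ and the worst case is of order $\sqrt{nk\log(p/k)}$. Since $\hat d\le k-1$, the search term dominates in both regimes.

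### 3.3 Conservative Information Criteria

By (2), the criterion $\|\mathbf Y-\hat{\mathbf Y}\|^2-n\sigma^2+2\sigma^2\hat d$ has expectation at most the risk. The next result gives bounds from the other side.

**Proposition 3.1.** For any $(\mathbf X,\mathbf D,\mathbf Z)$ the following hold.

(i) If $\mathrm{df}_0$ denotes the degrees of freedom of the SCM without covariates, then $\mathrm{df}\le2\,\mathrm{df}_0+\Delta^2/(2\sigma^2)$.

(ii) Let $\alpha>0$, draw $\omega\sim N(0,\sigma^2\mathbf I_n)$ independently, and set

$$\widehat{\mathrm{df}}_\alpha=\frac1{\sigma^2}\sqrt{\frac{1+\alpha}{\alpha}}\ \big\langle\omega,\ \hat{\mathbf Y}(\mathbf Y+\sqrt\alpha\,\omega)-\hat{\mathbf Y}(\mathbf Y)\big\rangle .$$

Then $E\,\widehat{\mathrm{df}}_\alpha\ge\mathrm{df}$, and $E\,\widehat{\mathrm{df}}_\alpha\to\mathrm{df}$ as $\alpha\downarrow0$.

Part (ii) rescales the perturbation estimator of Breiman (1992) and Ye (1998); see also Oliveira, Lei and Tibshirani (2021). The factor $\sqrt{1+\alpha}$ determines the sign of its bias.

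## 4 Random Covariates

### 4.1 Independent Covariates

**Theorem 4.1 (Degrees of Freedom With Gaussian Covariates).** Let the entries of $(\mathbf D,\mathbf Z)$ be i.i.d. $N(0,1)$, and let $C\log p\le k\le p/C$. With probability at least $1-C/k$, Assumption 2.1 holds and, for every $n$,

$$c\min\{n,k\log\log(p/k)\}\ \le\ \sup_{\mathbf X,\ \mu\in\mathbf X\mathcal P}\mathrm{df}\ \le\ C\min\{n,k\log\log(p/k)\}.$$

The supremum is taken after the covariates are drawn. The rate is far below that of Theorem 3.2, yet it is not bounded by any constant multiple of the number of entries of $V$.

### 4.2 When Covariates Stop Restricting the Weights

Now let $p\ge2$, and let the rows $(Z_i,D_i)$ of $(\mathbf Z,\mathbf D)$ be i.i.d. $N(0,\Gamma)$ with $\Gamma$ nonsingular. The covariates may be informative: $\Gamma$ can come from a factor model with the same loadings as the outcomes.

Fix $\beta\in\mathbb S$ with support $\mathcal A$, and let $\xi_i$ be $x_i(\beta)$ scaled to unit variance. On the set $\mathcal T=\{h\in T_{\mathcal A}:\operatorname{Var}(D_1^Th)=1\}$ define

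$$r(h)=\operatorname{Cov}(D_1^Th,\xi_1),\qquad \zeta(h)=D_1^Th-r(h)\xi_1 .$$

Nonsingularity gives $\rho:=\max_{\mathcal T}|r(h)|<1$. Put

$$F(r)=\frac12+\frac{\arcsin r+r\sqrt{1-r^2}}{\pi},\qquad \Psi(k)=E\max_{h\in\mathcal T}\Big\{\zeta(h)-\sqrt{kF(r(h))}\Big\}.$$

**Theorem 4.2 (Threshold for Attainability).** In this setting, $\Psi$ has a unique zero $k^*\in[0,\infty)$. Let

$$\delta_k=C\sqrt k\,\exp\big\{-cF(-\rho)(\sqrt k-\sqrt{k^*})^2\big\}.$$

Then $P(\beta\in\mathcal P)\le\delta_k$ if $k<k^*$, and $P(\beta\in\mathcal P)\ge1-\delta_k$ if $k>k^*$. With $w=E\max_{\mathcal T}\zeta$,

$$\frac{w^2}{F(\rho)}\le k^*\le\frac{w^2}{F(-\rho)}\le\frac{p-1}{F(-\rho)}.$$

Suppose the covariates are independent of $(\mathbf X,\mathbf Y)$ and the SCM without covariates has a unique solution. The nested estimator returns that solution exactly when it is attainable. Conditionally on the outcomes, $k^*$ evaluated at that solution is therefore the threshold beyond which the covariates have no effect on the estimate.

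**Remark 4.1.** If $\Gamma=\mathbf I$, then $\rho\le\|\beta\|$, so $k^*\approx2w^2$ for well-spread weights. Gaussian widths such as $w$ also govern the sparse recovery thresholds of Donoho and Tanner (2005). The theorem is likewise related to the separability threshold of Candès and Sur (2020).

## 5 Conclusion

Covariates remove degrees of freedom when they can be matched exactly. When they cannot, and $V$ is optimized, the estimator searches over the faces of a polytope. We have found the worst-case cost of that search with its constant, its order for independent Gaussian covariates, and the point at which Gaussian covariates stop excluding a weight vector.

The results concern pre-treatment risk under (1), for the global optimizer over positive diagonal matrices and limits of the resulting weights. They do not cover local optimizers, post-treatment error, or singular matrices with ties broken by outcome fit. The lower bounds in Theorems 3.2 and 4.1 are worst-case statements about the outcome design.

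## Appendix A. Lemmas and Proofs of Main Results

**Notation.** We write $\hat u=\hat{\mathbf Y}-\mu$, and $u_0$ for a point of $\mathcal M-\mu$ of norm $\Delta$. The letters $z,\gamma$ denote standard Gaussian vectors and $G$ a standard Gaussian matrix. We set $\mathrm w(U)=E\sup_{u\in U}\langle z,u\rangle$ and write $\mathcal S_+$ for the nonnegative unit vectors. The standard normal tail is $\bar\Phi$.

**Cited results.** We use Gaussian concentration, the Sudakov and Sudakov–Fernique inequalities, and the Johnson–Lindenstrauss lemma, as in Vershynin (2018). We also use the following.

- *Motzkin's theorem.* If every point of $\mathbb R^n$ has a unique nearest point in a closed set, that set is convex.
- *The upper bound theorem* (McMullen, 1970). A $k$-dimensional polytope with at most $p$ vertices has at most $2\binom p{\lfloor k/2\rfloor}$ facets.
- *Gordon's inequalities* (Gordon, 1988; Thrampoulidis, Oymak and Hassibi, 2015). For compact subsets $U,W$ of unit spheres,
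$$E\min_{u\in U}\max_{v\in W}v^TGu\ge\mathrm w(W)-\mathrm w(U).$$
For any compact $U,W$, continuous $q$ and real $s$,
$$P\Big(\min_u\max_v\{v^TGu+q(u,v)\}<s\Big)\le2P\Big(\min_u\max_v\{\|u\|z^Tv+\|v\|\gamma^Tu+q(u,v)\}\le s\Big).$$

**Proof roadmap.** Section A.1 treats the geometry and records two inequalities. Sections A.2–A.4 prove the results of Section 3, and Sections A.5–A.6 those of Section 4.

### A.1 Attainable Weights and Basic Inequalities

*Proof of Lemma 2.1.* (i) Call $\beta$ *efficient* if, for $\beta'\in\mathbb S$, the coordinatewise inequality $|x(\beta')|\le|x(\beta)|$ forces $x(\beta')=x(\beta)$. If $\beta'$ violates this, then $\beta'-\beta$ is improving. Conversely, a small step in an improving direction violates it. So we must show that $\mathcal P$ is the efficient set.

A direction that is improving at $\beta$ is improving at all nearby points of $\mathbb S$. Indeed, their supports contain $\mathcal A$ and their gaps keep their signs outside $\mathcal E$. The efficient set is therefore closed. It contains $\mathcal W$, because $x^TVx$ is increasing in each $|x_i|$ and has a unique minimizer in $x(\mathbb S)$. Hence it contains $\mathcal P$.

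Now let $\beta$ be efficient, with gap $x^*$. For each integer $l\ge1$, let $x^l$ minimize

$$\sum_i\Big(\frac{x_i^2}{(x_i^*)^2+1/l}\Big)^l$$

over $x(\mathbb S)$. The gradient at $x^l$ has the sign pattern of $x^l$, so it equals $Vx^l$ for a positive diagonal $V$. By the first-order condition, all weights with gap $x^l$ lie in $\mathcal W$.

Comparison with $x^*$ gives $(x_i^l)^2\le k^{1/l}((x_i^*)^2+1/l)$. By efficiency, $x^l\to x^*$. Hoffman's (1952) bound gives $\beta^l\in\mathbb S$ with gap $x^l$ and $\|\beta^l-\beta\|=O(\|x^l-x^*\|)$. Thus $\beta\in\mathcal P$.

(ii) If $\mathbf D\beta$ were interior to $\mathcal H(\mathbf D)$, moving it toward $\mathbf Z$ would be improving. So $\mathbf D\beta$ lies on a facet. By general position the facet contains exactly $k$ donors, which are affinely independent. Hence no other weight vector has the same gap as $\beta$.

After covariates are appended, any $\beta'$ with weakly smaller absolute gaps must have the same original gaps as $\beta$. It therefore equals $\beta$, and $\beta$ remains efficient. ∎

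For every $u\in\mathcal M-\mu$, optimality gives

$$\|\hat u\|^2-2\langle\varepsilon,\hat u\rangle\le\|u\|^2-2\langle\varepsilon,u\rangle.\tag{A.1}$$

Taking $u=u_0$ yields the first inequality below, and using $\|\hat u\|\ge\Delta$ yields the second:

$$\mathrm{ER}\le2\sigma^2\mathrm{df},\qquad \sigma^2\mathrm{df}\ge E\max_{u\in\mathcal M-\mu}\Big\{\langle\varepsilon,u\rangle-\frac{\|u\|^2-\Delta^2}{2}\Big\}.\tag{A.2}$$

### A.2 Proof of Theorem 3.1

Following Hansen and Sokol (2014), consider the convex Lipschitz function

$$\psi(y)=\max_{u\in\mathcal M}\big\{\langle y,u\rangle-\|u\|^2/2\big\}.$$

Every nearest point to $y$ is a subgradient, so $\hat{\mathbf Y}=\nabla\psi(\mathbf Y)$ almost surely.

The distributional Hessian of $\psi$ is a positive semidefinite matrix of measures. Its absolutely continuous part has the approximate derivative of $\nabla\psi$ as its density (Evans and Gariepy, 2015, Chapter 6). Let $\Lambda$ be the trace of the Hessian and $\nu$ the singular part of $\Lambda$. Since $\nabla\psi$ is bounded, integration by parts gives

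$$\mathrm{df}=\int\phi_\sigma(y-\mu)\,\Lambda(dy).$$

Partition $\mathbb S$ into finitely many cells, according to the support of $\beta$ and the signs of $x(\beta)$. By Lemma 2.1, $\mathcal P$ is a union of cells. Each cell is relatively open in the affine space

$$L=\{\beta:\ \beta_j=0\text{ for }j\notin\mathcal A,\ \mathbf 1^T\beta=1,\ x_{\mathcal E}(\beta)=0\}.$$

If a solution lies in that cell, its fit is the orthogonal projection of $y$ onto $\mathbf XL$, which has dimension $\hat d$. Two maps have the same approximate derivative almost everywhere on the set where they agree. Hence the density of the Hessian is almost everywhere an orthogonal projector with trace $\hat d$, whichever solution is used. This proves (2).

(i) Generically, $(\mathbf D_{\mathcal E,\mathcal A}^T,\mathbf 1)$ has full rank, and $L$ is empty when $|\mathcal E|+1>|\mathcal A|$. So $\dim L=|\mathcal A|-1-|\mathcal E|$, and a generic $\mathbf X$ has maximal rank on the directions of $L$.

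(ii) If $\mathcal M$ is convex, the projection is Lipschitz and $\nu=0$. Conversely, suppose $\nu=0$. By positive semidefiniteness the whole Hessian is absolutely continuous, and its density is bounded. So $\psi$ is continuously differentiable, nearest points are unique, and Motzkin's theorem applies.

(iii) Suppose $S(\mathbf Y)$ is unbiased for $\mathrm{df}$ on an open set. The measures $\phi_\sigma(y)S(y)\,dy$ and $\phi_\sigma(y)\Lambda(dy)$ then have the same Laplace transform on an open set. They are therefore equal, which forces $\nu=0$. The claim for the risk follows from the identity

$$E\|\hat u\|^2=E\|\mathbf Y-\hat{\mathbf Y}\|^2-n\sigma^2+2\sigma^2\mathrm{df}.\qquad∎$$

### A.3 Proof of Theorem 3.2

By scaling, take $\sigma=1$.

**Upper bound.** For each facet, project $\varepsilon$ onto the span of the $k$ vectors $\mathbf X_j-\mu$ indexed by its vertices. Let $Q$ be the largest norm among these $N$ projections. Gaussian concentration gives $EQ\le\sqrt k+\sqrt{2\log N}$ and $\operatorname{Var}Q\le1$. Since also $Q\le\|\varepsilon\|$, we have $EQ^2\le\kappa$.

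By Lemma 2.1(ii), $\langle\varepsilon,\hat u\rangle\le Q\|\hat u\|$. With (A.1), this gives

$$(\|\hat u\|-Q)^2\le Q^2+\Delta^2-2\langle\varepsilon,u_0\rangle .$$

By the Cauchy–Schwarz inequality,

$$\mathrm{df}\le EQ^2+E\big[Q(\|\hat u\|-Q)\big]\le\kappa+\sqrt{\kappa(\kappa+\Delta^2)}.$$

Together with (A.2), this proves (i).

Put $m=\lfloor k/2\rfloor$. The upper bound theorem gives $N\le2(ep/m)^m$, so $\kappa\le(1+o(1))K$. For (ii), it remains to construct designs with $\mathrm{ER}\ge(2-o(1))f(K,\bar\Delta)$.

**Step 1: covariates.** Divide the donors into $m'=\lceil k/2\rceil$ groups. Each of the first $m$ groups has at least $\lfloor(p-1)/m\rfloor$ donors. The covariate vectors in group $g\le m$ are distinct points, ordered by angle, on the open positive quarter of the unit circle in coordinates $(2g-1,2g)$. If $k$ is odd, the last group is one donor at the $k$th coordinate vector. Set $\mathbf Z=2\cdot\mathbf 1$, so that all gaps are negative.

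Call a set of donors *admissible* if it consists of two consecutive donors from each arc, together with the extra donor when $k$ is odd. We claim that $\beta$ is attainable exactly when its support lies in an admissible set.

The $k$ columns of an admissible set are linearly independent. The vector $a$ satisfying $a^T\mathbf D_j=1$ on that set has positive entries, and $a^T\mathbf D_j<1$ for all other donors. A weight vector supported on the set maximizes $a^T\mathbf D\beta$, so it has no improving direction.

Any other support contains two nonconsecutive donors on one arc. Their midpoint is $t$ times a convex combination of two consecutive donors, for some $t<1$. Remove mass $1/2$ from each of the nonconsecutive donors, put mass $t$ on that combination, and spread mass $1-t$ evenly over all donors. The resulting feasible direction has $\mathbf Dh>0$ in every coordinate, so it is improving. This proves the claim.

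The argument uses finitely many strict inequalities. The claim therefore survives a small perturbation of $\mathbf D$, which we choose so that Assumption 2.1 holds.

**Step 2: outcomes.** Let $J+1=\lfloor(p-1)/(3m)\rfloor$, so that $\log J\sim\log(p/k)$. In $\mathbb R^n$, reserve $m$ blocks of dimension $\lfloor(n-m')/m\rfloor$ and one block of dimension $m'$. Since $n/K\to\infty$, each of the first $m$ blocks contains unit vectors $e_0,\dots,e_J$ whose pairwise inner products are uniformly $o(1)$.

Fix $\eta\in(0,1)$ and put

$$\theta=(1-\eta)\sqrt{2\log J},\qquad\delta=\bar\Delta/\sqrt m,\qquad R=\theta+\sqrt{\theta^2+\delta^2}.$$

Then $R^2=\delta^2+2R\theta$. For $B>R$, consider the polygonal path with successive vertices

$$Be_0,\ \delta e_0,\ Be_0,\ \ Be_1,\ Re_1,\ Be_1,\ \ \dots,\ \ Be_J,\ Re_J,\ Be_J,$$

where the last vertex is repeated as needed.

Give the $j$th donor of group $g\le m$ an outcome equal to $m'$ times the $j$th vertex in block $g$. Give every donor of group $g\le m'$ the value $B'$ in coordinate $g$ of the last block. All other entries are zero. Let $\mu$ equal $B'/m'$ throughout the last block and zero elsewhere.

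By Step 1, $\mathcal M-\mu$ consists of the vectors

$$\big(m'\pi_1y_1,\ \dots,\ m'\pi_my_m,\ B'(\pi-\mathbf 1/m')\big),$$

where $\pi$ is a probability vector of group weights and each $y_g$ lies on the path. Taking $\pi$ uniform and $y_g=\delta e_0$ shows that $\Delta\le\bar\Delta$.

Let $B'\to\infty$ and then $B\to\infty$. The sets $\mathcal M-\mu$ converge, in the sense of Kuratowski, to $U^m\times\{v:\mathbf 1^Tv=0\}$, where

$$U=\{te_0:t\ge\delta\}\ \cup\ \bigcup_{j=1}^J\{te_j:t\ge R\}.$$

At each stage, nearest points converge wherever the nearest point in the limit set is unique, which is almost everywhere. Writing $\Pi_U$ for projection onto $U$, Fatou's lemma gives

$$\sup\mathrm{ER}\ge m\big(E\|\Pi_Uz\|^2-\delta^2\big).\tag{A.3}$$

**Step 3: one block.** Let $z_j=\langle z,e_j\rangle$. By the Sudakov–Fernique inequality and concentration, the event

$$|z_0|\le\sqrt\theta,\qquad\max_{j\ge1}z_j>\theta+2\sqrt\theta$$

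has probability tending to one. It does not depend on $\delta$.

On this event, the objective $\|u\|^2-2\langle z,u\rangle$ is below $\delta^2-4R\sqrt\theta$ at some point $Re_j$. On the half-line in direction $e_0$, it is at least $\delta^2-2\delta\sqrt\theta-\theta$. The latter is larger, because $R\ge\max\{\delta,2\theta\}$ and eventually $\theta\ge1$. Hence $\|\Pi_Uz\|\ge R$ on the event.

Since $\|\Pi_Uz\|\ge\delta$ always, (A.3) gives

$$\sup\mathrm{ER}\ge(1-o(1))\,2mR\theta=(2-o(1))\,f(m\theta^2,\bar\Delta).$$

Finally, $m\theta^2\sim(1-\eta)^2K$, and $f(sx,\cdot)\ge sf(x,\cdot)$ for $s\le1$. Letting $\eta\downarrow0$ completes the proof. ∎

### A.4 Proof of Proposition 3.1

(i) Let $\mu+\hat v$ be the projection of $\mathbf Y$ onto $\mathcal H(\mathbf X)$. Since $\hat{\mathbf Y}\in\mathcal H(\mathbf X)$, we have $\langle\varepsilon-\hat v,\hat u-\hat v\rangle\le0$. Hence

$$\langle\varepsilon,\hat u\rangle\le\langle\varepsilon,\hat v\rangle+\langle\hat v,\hat u\rangle-\|\hat v\|^2\le\langle\varepsilon,\hat v\rangle+\|\hat u\|^2/4 .$$

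Take expectations and use $E\|\hat u\|^2\le\Delta^2+2\sigma^2\mathrm{df}$, from (A.2).

(ii) Let $\mathrm{df}(s)$ be the degrees of freedom when the errors have standard deviation $s$. Then $s\,\mathrm{df}(s)=E\langle z,\nabla\psi(\mu+sz)\rangle$. This is nondecreasing in $s$ by convexity, and continuous for $s>0$ because $\nabla\psi$ is bounded.

Put $s=\sigma\sqrt{1+\alpha}$ and $\varepsilon^*=\varepsilon+\sqrt\alpha\,\omega$. Since $E[\omega\mid\varepsilon^*]=\sqrt\alpha\,\varepsilon^*/(1+\alpha)$, we obtain $E\,\widehat{\mathrm{df}}_\alpha=s\,\mathrm{df}(s)/\sigma$. Both claims follow. ∎

### A.5 Proof of Theorem 4.1

Take $\sigma=1$. General position holds almost surely. Since $k\ge C\log p$, we have $\|\mathbf Z\|^2>\max_j\langle\mathbf Z,\mathbf D_j\rangle$ except with probability $Ce^{-ck}$. On this event $\mathbf Z\notin\mathcal H(\mathbf D)$.

**Upper bound.** The hyperplane through $k$ Gaussian points has a normal determined by their differences, which are independent of their mean. Its signed distance $t$ from the origin is therefore $N(0,1/k)$, and

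$$EN=2\binom pk\,E\big[(1-\bar\Phi(t))^{p-k}\big].$$

This formula is classical; see Böröczky, Lugosi and Reitzner (2018) for finer estimates than we need.

Substitute $q=\bar\Phi(t)=ky/p$ and put $\ell=\log(ep/k)$. Mills' ratio gives

$$e^{-t^2/2}\le Cq\sqrt{\log(e/q)}\le C(k/p)\sqrt\ell\,(1+y).$$

Using $\binom pk\le(ep/k)^k$ and $k\le p/2$, we get

$$EN\le2e^k\sqrt k\,(C\sqrt\ell)^{k-1}\int_0^\infty(1+y)^{k-1}e^{-ky/2}\,dy\le(C'\sqrt\ell)^k .$$

By Markov's inequality, $\log N\le Ck\log\log(p/k)$ except with probability $e^{-k}$. Now apply Theorem 3.2(i) with $\Delta=0$.

**Lower bound.** We construct many attainable weight vectors at comparable distances from one another.

Except with probability $e^{-ck}$, the number $k'$ of covariates with $|Z_i|\ge1/2$ is at least $k/2$. Condition on $\mathbf Z$, and change the signs of rows so that these $Z_i$ are positive. Let $D$ be the corresponding $k'\times p$ submatrix of $\mathbf D$, which is still standard Gaussian.

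Put $m=k/4000$ and define $\tau$ by $p\bar\Phi(\tau)=m$. Then $\tau$ exceeds a large constant, and

$$\sqrt{2\log(p/m)}-C\le\tau\le\sqrt{2\log(p/m)}.$$

For $b\in\mathcal B:=\{y/\|y\|:y\in[1,2]^{k'}\}$, let $g=D^Tb$ and $S(b)=\{j:g_j>\tau\}$. Let $\beta(b)$ be the uniform weight vector on $S(b)$.

*Step 1: for fixed $b$, with probability at least $1-C/k$, the vector $\beta(b)$ is attainable and $3m/4\le|S(b)|\le2m$.*

Write $S=S(b)$, $\beta=\beta(b)$ and $v_j=\tau(\tau-g_j)$. With probability at least $1-C/k$,

$$\frac{3m}4\le|S|\le2m,\qquad\sum_{j\in S}v_j^2\le4m,\qquad\sum_{j\notin S}e^{-v_j^2/2}\le16m.\tag{A.4}$$

To see this, note that all three quantities are sums of $p$ independent terms. The first has mean $m$. The second has mean at most $2m$ and variance at most $24m$, because $-v_j$ given $j\in S$ is stochastically dominated by a standard exponential. The third has terms in $[0,1]$ and mean at most

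$$\frac{p\,e^{-\tau^2/2}}{\tau\sqrt{2\pi}}\int_0^\infty e^{v-v^2/2}\,dv\le9m.$$

Chebyshev's inequality gives (A.4). Condition on a value of $g$ that satisfies it.

Each coordinate of $D\beta$ is now Gaussian, with variance at most $1/|S|$ and mean

$$b_i\langle g,\beta\rangle\le2(\tau+3)/\sqrt{k'}\le1/4.$$

Except with probability $ke^{-ck}$, all coordinates are below $1/2$, so these $k'$ gaps are negative. An improving direction would then satisfy $Dh\ge0$. It suffices to exclude unit vectors $h\in T_S$ with $Dh\ge0$.

Any such $h$ lies in $\mathcal C=\{h\in T_S:\|h\|=1,\ \langle g,h\rangle\ge0\}$. For $h\in\mathcal C$, the identity $\mathbf 1^Th=0$ and (A.4) give

$$0\le\tau\langle g,h\rangle=-\sum_jh_jv_j\le2\sqrt m-\sum_{j\notin S}h_jv_j .$$

The last sum is nonnegative, so both it and $\langle g,h\rangle$ are at most $2\sqrt m$. Consequently,

$$\langle z,h\rangle\le\|z_S\|+2\sqrt m+\Big(\sum_{j\notin S}(z_j-v_j)_+^2\Big)^{1/2}.$$

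Since $E(z_j-v)_+^2\le e^{-v^2/2}$ for $v\ge0$, it follows that $\mathrm w(\mathcal C)\le8\sqrt m$.

Take an independent $\gamma$ and set $G=D+b(\gamma-g)^T$. This is a standard Gaussian matrix, independent of $g$. By concentration, except with probability $e^{-m/2}$, every $h\in\mathcal C$ with $Dh\ge0$ satisfies

$$\|(Gh)_-\|\le\big(\langle g,h\rangle-\langle\gamma,h\rangle\big)_+\le11\sqrt m .$$

On the other hand, $\mathrm w(\mathcal S_+)\ge\sqrt{k'}/2$ for large $k'$. By Gordon's inequality and concentration, except with probability $e^{-m/2}$,

$$\min_{h\in\mathcal C}\|(Gh)_-\|\ge\sqrt{k'}/2-9\sqrt m>11\sqrt m .$$

So no such $h$ exists, which proves Step 1.

*Step 2: separated directions select different donors.*

Let $l=\lceil m/2\rceil$. By concentration and a union bound, except with probability $e^{-l/2}$, every average of $l$ distinct columns of $D$ has norm at most

$$\sqrt{k/l}+\sqrt{2\log(ep/l)}+1\le\tau+C_1 .$$

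Suppose $S(b)$ and $S(b')$ share $l$ donors. The average of their columns has inner product at least $2\tau$ with $b+b'$. Thus $\|b+b'\|\ge2\tau/(\tau+C_1)$, and $\|b-b'\|^2\le8C_1/\tau$.

Put $\vartheta=3\sqrt{C_1/\tau}$. Directions at distance at least $\vartheta$ then share at most $m/2$ donors.

*Step 3: counting.*

Fix a maximal $\vartheta$-separated subset of $\mathcal B$, of size $J_0$. The cube $[1,2]^{k'}/\sqrt{k'}$ is covered by at most $2J_0/\vartheta$ balls of radius $3\vartheta$, centered at multiples of these directions. Comparing volumes gives $J_0\ge(\vartheta/2)(13\vartheta)^{-k'}$. Hence $\log J_0\ge ck\log\log(p/k)$.

By Markov's inequality, with probability at least $1-C/k$, the conclusion of Step 1 holds for at least half of these directions. By Step 2, the corresponding attainable weights satisfy

$$\frac1{6m}\le\|\beta(b)-\beta(b')\|^2\le\frac8{3m}.$$

Keep $J\ge2$ of them, with $\log J\asymp\min\{n,k\log\log(p/k)\}$ and with $J$ small enough for the Johnson–Lindenstrauss lemma to apply in $\mathbb R^n$. For bounded $n$, take $J=2$. For any $r>0$ there is then a matrix $\mathbf X$ under which their pairwise distances lie in $[r/8,r]$. Let $\mu$ be one of their images. By (A.2) and Sudakov's inequality,

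$$\mathrm{df}\ge c_1r\sqrt{\log J}-r^2/2.$$

The choice $r=c_1\sqrt{\log J}$ completes the proof. ∎

### A.6 Proof of Theorem 4.2

The function $F$ is increasing and $F(-\rho)>0$. Thus $\Psi(0)=w\ge0$, and $\Psi$ decreases in $\sqrt k$ at a rate between $\sqrt{F(-\rho)}$ and $\sqrt{F(\rho)}$. This gives the existence and uniqueness of $k^*$, and its bounds in terms of $w$.

Represent $\zeta(h)=\langle\gamma,b(h)\rangle$, where $b$ is linear with values in $\mathbb R^{p-1}$ and $\|b(h)\|^2=1-r(h)^2$ on $\mathcal T$. Then $w^2\le p-1$. Since $\Gamma$ is nonsingular, $b$ is injective on $\{h:\mathbf 1^Th=0\}$.

Almost surely no gap vanishes. Multiply the $i$th coordinate of $\mathbf Dh$ by the sign of $\xi_i$. By independence and symmetry of the residuals, the result can be written as

$$v(h)=r(h)|\xi|+Gb(h),$$

where $G$ is independent of $\xi$ and $|\xi|$ is taken coordinatewise. Lemma 2.1 gives two implications:

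$$\beta\notin\mathcal P\ \Longrightarrow\ \min_{h\in\mathcal T}\max_{a\in\mathcal S_+}\langle a,v(h)\rangle\le0,\tag{A.5}$$

$$\beta\in\mathcal P\ \Longrightarrow\ \max_{a\in\mathcal S_+}\min_{h\in\mathcal T}\langle a,v(h)\rangle\ge0.\tag{A.6}$$

For (A.6), separate the cone $v(T_{\mathcal A})$ from the open negative orthant.

Conditionally on $\xi$, Gordon's inequality compares both expressions with their analogues for

$$A(a,h)=\Big\langle a,\ r(h)|\xi|+\sqrt{1-r(h)^2}\,z\Big\rangle-\langle\gamma,b(h)\rangle,$$

where $z$ and $\gamma$ are independent of each other and of $\xi$.

Let $N_r=\|(r|\xi|+\sqrt{1-r^2}\,z)_+\|$. In polar coordinates,

$$EN_r^2=\frac{2k}\pi\int_{-\arcsin r}^{\pi/2}\cos^2s\,ds=kF(r).$$

For each $r$, the variable $N_r$ is 1-Lipschitz in $(\xi,z)$. As a function of $\arcsin r$, the difference $N_r-\sqrt{kF(r)}$ is Lipschitz with constant $\|\xi\|+\|z\|+2\sqrt k$.

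Put $t=\sqrt{F(-\rho)}\,|\sqrt k-\sqrt{k^*}|$. We may assume that $t$ exceeds a large constant, since otherwise $\delta_k\ge1$. Apply concentration to $N_r$ on a grid of $C\sqrt k$ angles, and to the maximum that defines $\Psi$. Outside an event of probability $C\sqrt k\,e^{-ct^2}$,

$$\sup_r\big|N_r-\sqrt{kF(r)}\big|\le\frac t3,\qquad\Big|\min_{h\in\mathcal T}\big\{N_{r(h)}-\langle\gamma,b(h)\rangle\big\}+\Psi(k)\Big|\le\frac{2t}3.\tag{A.7}$$

Suppose $k>k^*$. Then $\Psi(k)\le-t$, which implies $\sqrt{kF(r(h))}\ge t$ for every $h\in\mathcal T$. On (A.7) we have $N_{r(h)}>0$, so $\max_aA(a,h)=N_{r(h)}-\langle\gamma,b(h)\rangle$. Hence $\min_h\max_aA\ge t/3$. Gordon's inequality at level $t/4$ and (A.5) give $P(\beta\notin\mathcal P)\le\delta_k$.

Suppose $k<k^*$. Then $\Psi(k)\ge t$, and on (A.7),

$$\max_a\min_hA(a,h)\le\min_h\big\{N_{r(h)}-\langle\gamma,b(h)\rangle\big\}\le-t/3 .$$

Apply Gordon's inequality to $-\langle a,v(h)\rangle$, minimizing over $a$ and maximizing over $h$. With (A.6), it gives $P(\beta\in\mathcal P)\le\delta_k$. ∎

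## References

Abadie, A., Diamond, A., & Hainmueller, J. (2010). Synthetic control methods for comparative case studies. *Journal of the American Statistical Association*, 105.

Abadie, A., & Gardeazabal, J. (2003). The economic costs of conflict. *American Economic Review*, 93.

Abadie, A., & Shang, Y. (2026). Synthetic control: An exact geometric formulation. arXiv:2610.26576.

Arrow, K., Barankin, E., & Blackwell, D. (1953). Admissible points of convex sets. In *Contributions to the Theory of Games II*.

Böröczky, K., Lugosi, G., & Reitzner, M. (2018). Facets of high-dimensional Gaussian polytopes. arXiv preprint.

Breiman, L. (1992). The little bootstrap and other methods for dimensionality selection in regression. *Journal of the American Statistical Association*, 87.

Candès, E., & Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics*, 48.

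Donoho, D., & Tanner, J. (2005). Neighborliness of randomly projected simplices in high dimensions. *Proceedings of the National Academy of Sciences*, 102.

Evans, L., & Gariepy, R. (2015). *Measure Theory and Fine Properties of Functions*. CRC Press.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*.

Hansen, N. R., & Sokol, A. (2014). Degrees of freedom for nonlinear least squares estimation. arXiv:1402.2997.

Hoffman, A. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49.

Janson, L., Fithian, W., & Hastie, T. (2015). Effective degrees of freedom: A flawed metaphor. *Biometrika*, 102.

Juditsky, A., Rigollet, P., & Tsybakov, A. (2008). Learning by mirror averaging. *Annals of Statistics*, 36.

Kaul, A., Klößner, S., Pfeifer, G., & Schieler, M. (2022). Standard synthetic control methods: The case of using all preintervention outcomes together with covariates. *Journal of Business & Economic Statistics*, 40.

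Malo, P., Eskelinen, J., Zhou, X., & Kuosmanen, T. (2024). Computing synthetic controls using bilevel optimization. *Computational Economics*, 64.

McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika*, 17.

Mikkelsen, F., & Hansen, N. R. (2018). Degrees of freedom for piecewise Lipschitz estimators. *Annales de l'Institut Henri Poincaré B*, 54.

Oliveira, N., Lei, J., & Tibshirani, R. J. (2021). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

Pouliot, G., Xie, Z., & Liu, Z. (2022). Degrees of freedom and information criteria for the synthetic control method. arXiv:2207.02943.

Thrampoulidis, C., Oymak, S., & Hassibi, B. (2015). Regularized linear regression: A precise analysis of the estimation error. *Conference on Learning Theory*.

Tibshirani, R. J. (2015). Degrees of freedom and model search. *Statistica Sinica*, 25.

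Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Ye, J. (1998). On measuring and correcting the effects of data mining and model selection. *Journal of the American Statistical Association*, 93.
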